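\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]

\title{A Short Proof of the Spectral Bounds for\\ Subspace Enhanced Preconditioners}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $A$ be symmetric positive definite with eigenvalues
$\lambda_1\le\dots\le\lambda_n$. Let $Z$ be an orthonormal basis of an
$r$-dimensional coarse space that makes an angle $\theta$ with the span of the
first $r$ eigenvectors. Zhao bounded the spectrum of the deflated matrix in terms
of $\theta$ and $E=Z^TAZ$. We prove his theorem in a few lines, by applying the
minimax theorem to the eigenvectors that are not deflated. The argument gives
more: in exact arithmetic, the $j$th smallest eigenvalue of the deflated matrix
lies between $(1-\delta^2)\lambda_j$ and $\lambda_j$ for every $j>r$, where
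$\delta^2=\lambda_n\|E^{-1}\|_2\sin^2\theta$. His bounds for adapted deflation
and coarse correction follow from the same estimate. An example of order two
shows that our constants cannot be reduced.
\end{abstract}

\section{Introduction}
Suppose that a Krylov subspace method is applied to
$$Ax=b,$$
with $A\in\mathbb{R}^{n\times n}$ symmetric positive definite (SPD). Let
$\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $A$. When the first $r$ of
them slow the iteration down, $1\le r<n$, they can be removed or shifted with the
help of a coarse space. Let the columns of $Z\in\mathbb{R}^{n\times r}$ be an
orthonormal basis of this space, and let $E=Z^TAZ$ be the projection matrix. The
deflation, coarse correction and adapted deflation preconditioners
\cite{Nicolaides,TNVE} are
\begin{equation}\label{eq:P}
P_D=I-AZE^{-1}Z^T,\qquad P_C=I+ZE^{-1}Z^T,\qquad P_A=P_D+ZE^{-1}Z^T.
\end{equation}
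Throughout, $\|\cdot\|$ is the 2-norm and arithmetic is exact.

In \cite{Zhao}, Zhao relates the preconditioned spectra to the largest angle
$\theta$ between the coarse space and the span of the first $r$ eigenvectors. His
main result \cite[Theorem 2.4]{Zhao} says that $P_DA$ has $r$ zero eigenvalues
and that, if $\cos\theta\ne0$, the nonzero ones satisfy
\begin{equation}\label{eq:zhao}
\lambda_{r+1}-\varepsilon_D\le\lambda(P_DA)\le\lambda_n+\eta_D,
\end{equation}
where
$$\eta_D=\lambda_n(\sin\theta+\sin^2\theta),\qquad
\varepsilon_D=\eta_D+\|E^{-1}\|(\|E\|+\lambda_n)^2\tan^2\theta.$$
The proof, also given in the earlier preprint \cite{Zhao11}, splits an arbitrary
vector along the coarse space and its complement. It compares the quadratic form
of $P_DA$ term by term with that of the exactly deflated matrix. It also needs a
lemma on $\cos\theta$ and a matrix equation for an off-diagonal block of $A$. A
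second computation of this kind handles $P_C$. We know of no other proof of these
inequalities.

The closest related result is due to Kahl and Rittich \cite[Section 4]{KR}. From
the spectrum of a projected inverse of $A$ and the weak approximation property,
they obtain for the nonzero eigenvalues
\begin{equation}\label{eq:KR}
\bigl(\lambda_{r+1}^{-1/2}+\lambda_1^{-1/2}\sin\theta\bigr)^{-2}
\le\lambda(P_DA)\le\lambda_n.
\end{equation}
The lower bound here does not imply the one in (\ref{eq:zhao}); see
Section~\ref{se:example}. Giraud and Gratton \cite{GG} study the first-order
effect of inexact eigenpairs on spectral preconditioners. Diouane et al.\
\cite[Lemma 3.3]{DGMO} deflate with eigenvectors of a nearby matrix with simple
spectrum, and show asymptotically that the remaining eigenvalues change only to
second order. Perturbed deflation spaces are also treated in Gaul's thesis
\cite{Gaul}, with which we have not made a detailed comparison.

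Our proof tests $P_DA$ only on the span of the last $n-r$ eigenvectors. This
subspace has exactly the dimension that the minimax theorem requires, and it is
invariant under $A$. There is then a single error term, which is bounded by a
product of three norms.

The ingredients are standard. The matrix $A-P_DA$ is the Nystr\"om approximation
of $A$, and we use its familiar expression through the orthogonal projector onto
the range of $A^{1/2}Z$. Nakatsukasa and Tang \cite{NT} combine this expression
with the minimax theorem to study the leading eigenvalues of that approximation.
The same projector appears in \cite{Zhao}, but only to show that $P_CA$ has
positive eigenvalues. Our minimax step is of the kind used for classical a priori
bounds on Ritz values; see \cite{KA} and its references. What we add is the
observation that these tools give Zhao's bounds at once, with smaller constants
and for each eigenvalue separately.

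Section~\ref{se:space} proves the main theorem and then the bounds for $P_A$ and
$P_C$. Section~\ref{se:inverse} recovers the remaining bounds of \cite{Zhao},
which concern the exact coarse space with an inexact inverse of $E$.
Section~\ref{se:example} discusses sharpness. No result of \cite{Zhao} is used.

\section{Approximate coarse space}\label{se:space}
Choose orthonormal eigenvectors $v_1,\dots,v_n$ with $Av_i=\lambda_iv_i$. Put
$V=(v_1,\dots,v_r)$ and $V_\perp=(v_{r+1},\dots,v_n)$, so that
$$AV=V\Lambda,\qquad AV_\perp=V_\perp\Lambda_\perp$$
with diagonal $\Lambda$ and $\Lambda_\perp$. Let $\mathcal{V}^\perp$ be the range
of $V_\perp$. For the exact coarse space, $Z=V$, we have $E=\Lambda$ and
$$P_DA=A-V\Lambda V^T,\qquad P_CA=A+VV^T,\qquad P_AA=A-V\Lambda V^T+VV^T.$$
For a general $Z$, the angle $\theta\in[0,\pi/2]$ is given by
$\sin\theta=\|Z^TV_\perp\|$, as in \cite{Zhao}. We set
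\begin{equation}\label{eq:delta}
\delta=\bigl(\lambda_n\|E^{-1}\|\bigr)^{1/2}\sin\theta.
\end{equation}

The only eigenvalue tool in this section is the Courant--Fischer minimax theorem
\cite[Section 8.1]{GVL}: the $j$th smallest eigenvalue of a symmetric
$B\in\mathbb{R}^{n\times n}$ equals
\begin{equation}\label{eq:CF}
\max_{\dim S=n-j+1}\ \min_{x\in S,\ \|x\|=1}x^TBx.
\end{equation}
In particular, this eigenvalue does not increase when the quadratic form
decreases, and it moves by at most $\|F\|$ when a symmetric $F$ is added to $B$
(Weyl's inequalities).

\begin{theorem}\label{th:D}
The matrix $P_DA$ is symmetric positive semidefinite and has exactly $r$ zero
eigenvalues. Its other eigenvalues $\mu_{r+1}\le\dots\le\mu_n$ satisfy
\begin{equation}\label{eq:main}
(1-\delta^2)\lambda_j\le\mu_j\le\lambda_j,\qquad j=r+1,\dots,n.
\end{equation}
In particular, {\rm(\ref{eq:zhao})} holds whenever $\cos\theta\ne0$.
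\end{theorem}

\begin{proof}
Let $W=A^{1/2}ZE^{-1/2}$. Then $W^TW=I$ and
$$P_DA=A^{1/2}(I-WW^T)A^{1/2}.$$
The middle factor is an orthogonal projector of rank $n-r$. Hence $P_DA$ is
positive semidefinite of rank $n-r$, and $x^TP_DAx\le x^TAx$ for all $x$, which
gives $\mu_j\le\lambda_j$.

For the lower bound we may assume $\delta<1$. Since
$A^{1/2}V_\perp=V_\perp\Lambda_\perp^{1/2}$,
\begin{equation}\label{eq:key}
\|W^TV_\perp\|=\|E^{-1/2}\,(Z^TV_\perp)\,\Lambda_\perp^{1/2}\|\le\delta.
\end{equation}
If $x$ is a unit vector in $S=\operatorname{span}\{v_j,\dots,v_n\}$, then
$y=A^{1/2}x$ lies in $\mathcal{V}^\perp$, so
$$x^TP_DAx=\|y\|^2-\|W^Ty\|^2\ge(1-\delta^2)\|y\|^2\ge(1-\delta^2)\lambda_j.$$
Taking this $S$ in (\ref{eq:CF}) proves (\ref{eq:main}). Finally,
(\ref{eq:zhao}) follows because $\eta_D\ge0$ and
$\lambda_{r+1}\delta^2\le\|E^{-1}\|\lambda_n^2\sin^2\theta\le\varepsilon_D$.
\end{proof}

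Thus the term $\eta_D$, which is of first order in $\theta$, can be deleted from
both sides of (\ref{eq:zhao}). In \cite{Zhao} the entries of $\Lambda$ are only
described as small, and the proof there uses $\|\Lambda\|\le\|\Lambda_\perp\|$.
That assumption is enough for us too. With the entries of $\Lambda_\perp$ in
increasing order, the proof above still gives
$(1-\delta^2)\lambda_j\le\mu_j\le\|A\|=\lambda_n$, and hence (\ref{eq:zhao}).

We turn to adapted deflation. The relation between the spectra of $P_AA$ and
$P_DA$ is due to Tang, Nabben, Vuik and Erlangga \cite{TNVE}, and we include its
short proof. The resulting bound is \cite[Theorem 2.6]{Zhao}.

\begin{theorem}\label{th:A}
The eigenvalues of $P_AA$ are $1$, taken $r$ times, and $\mu_{r+1},\dots,\mu_n$.
In particular, if $\cos\theta\ne0$, then
$$\min\{1,\lambda_{r+1}-\varepsilon_D\}\le\lambda(P_AA)
\le\max\{1,\lambda_n+\eta_D\}.$$
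\end{theorem}

\begin{proof}
Complete $Z$ to an orthogonal matrix $(Z,Z_\perp)$. From (\ref{eq:P}),
$$P_DAZ=0,\qquad P_AAZ=Z,\qquad Z_\perp^TP_AA=Z_\perp^TP_DA.$$
In the basis $(Z,Z_\perp)$, the matrices $P_DA$ and $P_AA$ are therefore block
upper triangular. Their leading blocks are $0$ and $I$, and their trailing blocks
agree. Now apply Theorem~\ref{th:D}.
\end{proof}

The estimate (\ref{eq:key}) also settles coarse correction. Let
$\tilde\nu_1\le\dots\le\tilde\nu_n$ be the numbers
$1+\lambda_1,\dots,1+\lambda_r,\lambda_{r+1},\dots,\lambda_n$ after sorting.
These are the eigenvalues of $A+VV^T$. The last statement below is
\cite[Theorem 2.7]{Zhao}.

\begin{theorem}\label{th:C}
The eigenvalues $\nu_1\le\dots\le\nu_n$ of $P_CA$ are real and positive, and
$$|\nu_j-\tilde\nu_j|\le\delta,\qquad j=1,\dots,n.$$
In particular, if $\cos\theta\ne0$, then
$$\min\{1+\lambda_1,\lambda_{r+1}\}-\varepsilon_C\le\lambda(P_CA)
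\le\max\{1+\lambda_r,\lambda_n\}+\varepsilon_C,$$
where
$\varepsilon_C=\frac12(\lambda_n\|E^{-1}\|+1)\tan\theta+\sin\theta+\sin^2\theta$.
\end{theorem}

\begin{proof}
Put $Q=WW^T$ and $\Pi=VV^T$. The matrix $P_CA$ is similar to the SPD matrix
$A^{1/2}P_CA^{1/2}=A+Q$. By Weyl's inequality, it suffices to show
$\|Q-\Pi\|\le\delta$.

This follows from (\ref{eq:key}) and the textbook identity
$\|Q-\Pi\|=\|W^TV_\perp\|$ \cite[Theorem 2.6.1]{GVL}. For completeness we verify
the inequality that we need. By Pythagoras, and because $V^TW$ is square,
$$\|\Pi(I-Q)\|^2=1-\sigma_{\min}(V^TW)^2=\|(I-\Pi)Q\|^2
=\|W^TV_\perp\|^2\le\delta^2.$$
The two terms of $(Q-\Pi)x=(I-\Pi)Qx-\Pi(I-Q)x$ are orthogonal, so
$$\|(Q-\Pi)x\|^2\le\delta^2\|Qx\|^2+\delta^2\|(I-Q)x\|^2=\delta^2\|x\|^2.$$

For the last statement, the arithmetic-geometric mean inequality gives
$\delta\le\frac12(\lambda_n\|E^{-1}\|+1)\sin\theta\le\varepsilon_C$.
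\end{proof}

The same bounds hold for $AP_C=(P_CA)^T$.

\section{Inexact inverse of the projection matrix}\label{se:inverse}
In this section $Z=V$, so that $E=\Lambda$. Let $H\in\mathbb{R}^{r\times r}$ be
invertible, and let $\bar P_D$, $\bar P_C$ and $\bar P_A$ be obtained from
(\ref{eq:P}) by writing $H^{-1}$ in place of $E^{-1}$. The errors are
$\rho_1=\Lambda H^{-1}-I$ and $\rho_2=H^{-1}\Lambda-I$.

\begin{theorem}\label{th:H}
Each of $\bar P_DA$, $\bar P_CA$ and $\bar P_AA$ has the eigenvalues
$\lambda_{r+1},\dots,\lambda_n$. Its other $r$ eigenvalues $z\in\mathbb{C}$
satisfy, respectively,
$$|z|\le\|\rho_1\|\|\Lambda\|,\qquad
\min_{i\le r}|z-1-\lambda_i|\le\|\rho_2\|,\qquad
|z-1|\le\|\rho_1\|\|\Lambda\|+\|\rho_2\|.$$
\end{theorem}

\begin{proof}
In the basis $(V,V_\perp)$ the three matrices are block diagonal with trailing
block $\Lambda_\perp$. Their leading blocks are
$$-\rho_1\Lambda,\qquad (I+\Lambda)+\rho_2,\qquad I+(\rho_2-\rho_1\Lambda).$$
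Each has the form $D+F$ with $D$ diagonal, namely $D=0$, $I+\Lambda$ and $I$. If
$(D+F)x=zx$ and $\|x\|=1$, then
$\min_i|z-D_{ii}|\le\|(zI-D)x\|=\|Fx\|\le\|F\|$.
\end{proof}

The last step is the Bauer--Fike argument. When the eigenvalues are real, as is
assumed in \cite[Theorems 3.1--3.3]{Zhao}, these discs and the numbers
$\lambda_{r+1},\dots,\lambda_n$ give the intervals stated there.

\section{An example}\label{se:example}
Take $n=2$, $r=1$, $A=\operatorname{diag}(\lambda_1,\lambda_2)$ and
$Z=(\cos\theta,\sin\theta)^T$. Then
$$E=\lambda_1\cos^2\theta+\lambda_2\sin^2\theta,\qquad
\delta^2=\frac{\lambda_2\sin^2\theta}{E},\qquad
W=\bigl(\sqrt{1-\delta^2},\,\delta\bigr)^T.$$

The nonzero eigenvalue of $P_DA$ is its trace,
$$\mu_2=(1-\delta^2)\lambda_2+\delta^2\lambda_1.$$
Since $\lambda_1/\lambda_2$ can be arbitrarily small, $\delta^2$ cannot be
replaced in (\ref{eq:main}) by $c\,\delta^2$ for any constant $c<1$.

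If $\lambda_2=1+\lambda_1$, then $A+VV^T=\lambda_2I$, while $WW^T-VV^T$ has trace
$0$ and determinant $-\delta^2$. The eigenvalues of $P_CA$ are then
$\lambda_2\pm\delta$, so Theorem~\ref{th:C} is attained on both sides.

Finally, let $\lambda_1=1$, $\lambda_2=4$ and $s=\sin\theta\to0$. The exact value
is $\mu_2=4-12s^2+O(s^4)$. The lower bounds (\ref{eq:KR}), (\ref{eq:zhao}) and
(\ref{eq:main}) are, respectively,
$$4-16s+O(s^2),\qquad 4-4s+O(s^2),\qquad 4-16s^2+O(s^4).$$
So (\ref{eq:KR}) does not contain Zhao's theorem. It does have the advantage of
being always positive, whereas the lower bound in (\ref{eq:main}) is informative
only for $\delta<1$.

\section{Conclusion}
For an SPD matrix and a coarse space of the same dimension as the targeted
eigenspace, the angle bounds of \cite{Zhao} reduce to the one-line estimate
(\ref{eq:key}) and the minimax theorem. Compared with the exact coarse space, the
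nonzero eigenvalues change by a relative amount of at most $\delta^2$ under
deflation and adapted deflation. Under coarse correction they change by an
absolute amount of at most $\delta$.

\begin{thebibliography}{99}
\bibitem{DGMO} Y.~Diouane, S.~G\"urol, O.~Mouhtal, and D.~Orban,
\emph{Deflation-based spectral preconditioning for the conjugate gradient method
on perturbed systems}, arXiv:2610.28808, 2026.

\bibitem{Gaul} A.~Gaul, \emph{Recycling Krylov subspace methods for sequences of
linear systems}, PhD thesis, TU Berlin, 2014.

\bibitem{GG} L.~Giraud and S.~Gratton, \emph{On the sensitivity of some spectral
preconditioners}, SIAM J. Matrix Anal. Appl., 27 (2006), pp.~1089--1105.

\bibitem{GVL} G.~H. Golub and C.~F. Van Loan, \emph{Matrix Computations},
3rd ed., Johns Hopkins University Press, 1996.

\bibitem{KR} K.~Kahl and H.~Rittich, \emph{The deflated conjugate gradient
method: convergence, perturbation and accuracy}, arXiv:1209.1963, version of
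October 2016.

\bibitem{KA} A.~V. Knyazev and M.~E. Argentati, \emph{Rayleigh--Ritz majorization
error bounds with applications to FEM}, arXiv:math/0701784, 2007.

\bibitem{NT} Y.~Nakatsukasa and Z.~Tang, \emph{Finding accurate eigenvalues and
eigenvectors of positive semi-definite matrices given a subspace},
arXiv:2605.05043, 2026.

\bibitem{Nicolaides} R.~A. Nicolaides, \emph{Deflation of conjugate gradients
with applications to boundary value problems}, SIAM J. Numer. Anal., 24 (1987),
pp.~355--365.

\bibitem{TNVE} J.~M. Tang, R.~Nabben, C.~Vuik, and Y.~A. Erlangga,
\emph{Comparison of two-level preconditioners derived from deflation, domain
decomposition and multigrid methods}, J. Sci. Comput., 39 (2009), pp.~340--370.

\bibitem{Zhao11} T.~Zhao, \emph{A study on perturbation analysis of spectral
preconditioners}, arXiv:1110.2105, 2011.

\bibitem{Zhao} T.~Zhao, \emph{A spectral analysis of subspace enchanced
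preconditioners}, arXiv:1304.2010, 2013. All theorem numbers and comparisons
refer to this arXiv text.
\end{thebibliography}

\end{document}
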